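\documentclass[parskip=half]{scrartcl}
\usepackage{amssymb,amsthm,mathtools,booktabs,algorithm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Number of Coin Flips for Perfect Sampling from a Smooth Intractable Posterior in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
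\maketitle

\begin{abstract}
Bernoulli factory MCMC turns bounded estimators of a likelihood, or of a likelihood ratio, into exact accept-reject decisions. We ask how many coins are needed for an exact, independent draw from the posterior itself. The parameter lies in a cube of fixed dimension. The log-posterior has a bounded Lipschitz gradient, with a known bound $n$ proportional to the data size, and is accessed only through coins that compare two parameter values. We construct a rejection sampler, based on a Gaussian free field, that is exact on this whole class however it is tuned. If the known bounds are loose by a fixed factor and the posterior does not press against the boundary, we determine the optimal expected number of flips \emph{for each individual posterior}, up to a constant depending only on the dimension. It is the least weight for which the posterior satisfies an inequality of Moser--Trudinger type. The posterior may be multimodal, degenerate or unidentified. Without knowing the posterior, the optimum is attained within a constant factor per draw over polynomially many draws, and within a power of $\log n$ for a single draw. Only coin flips are counted, not arithmetic.
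\par\vskip\baselineskip\noindent
\textbf{MSC2020 subject classifications:} Primary 65C05; Secondary 62F15, 60G60
\end{abstract}

\section{Introduction to Perfect Sampling from Coins}
\label{sec:intro}

Let $\pi(\theta)\propto e^{\ell(\theta)}$ be a posterior density. In latent variable and continuous-time models, $\ell$ often cannot be evaluated, although one can simulate events whose probabilities depend on it. The 2-coin algorithm \cite{GLR,VGLR} uses such events to make Barker's acceptance decision without error. Stumpf-F\'etizon and Gon\c{c}alves \cite{SG} show that this typically takes exponentially many flips in the data size $n$, and they repair it with a tree of 2-coin algorithms. For regular one-parameter models at stationarity, one of their decisions costs $O(n^2)$ in probability with likelihood estimators, and as little as $O(n)$ with ratio estimators.

A decision is only one step of a Markov chain. What one needs for inference is the cost of a posterior draw, which also depends on burn-in and mixing. These are hardest to control when the posterior has several modes, a degenerate mode or an unidentified ridge. We therefore put the question directly. Given a posterior, what is the least number of coins from which an exact draw can be made, by any method?

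We answer this for smooth posteriors in fixed dimension, under a slack condition on the known bounds (Assumptions~\ref{ass:smooth} and~\ref{ass:slack}). The data processing inequality gives a lower bound $\cC(\ell)$ for each posterior. Our main result, Theorem~\ref{thm:main}, is that this bound is attained up to a constant. Theorem~\ref{thm:adapt} expresses it, up to logarithms, through packing numbers of the level sets of $\ell$. At a single nondegenerate mode, a perfect draw costs $\Theta(n^2)$ with likelihood coins and $\Theta(n\log n)$ with ratio coins, which is close to the cost of one decision in \cite{SG}. Other shapes have other exponents. For instance, a second mode of comparable height removes the polynomial advantage of ratio coins.

The closest exact samplers concern finite sets. The exponential Bernoulli race \cite{DHKN} samples from exponential weights with polynomially many flips, and \cite{FKT} combines learning with coupling from the past to sample from pairwise comparisons. On continuous spaces with noisy queries, \cite{CCDR} obtains approximate samples of high accuracy under log-concavity or isoperimetry. The minimax cost for strongly log-concave targets in fixed dimension is found in \cite{OW}, whose sampler is exact only without noise. The perfect sampler of \cite{LDL} needs a known minorisation constant. Pilot estimates that may be wrong are corrected exactly in \cite{PN}, for rounding in polytopes, and in \cite{VN}, for tilted Gaussians with noiseless evaluations. We know of no earlier matching bounds at each individual posterior.

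Several of our tools are borrowed. Lower bounds of our form are classical in sequential testing and bandit problems, where they are attained as the error probability tends to zero \cite{Chernoff,GK}. Instance-wise formulas, and pilots that refine near-optimal cells, appear in certified optimisation \cite{BCG,MG,Zhao}. Our lognormal weights are those of the penalty method \cite{CD}. Bounding a sum of weights after replacing the selected term is an idea of ensemble rejection sampling \cite{DDR}. The analysis uses the second moment method for Gaussian multiplicative chaos \cite{Kahane} and truncation arguments from capacity theory \cite{Mazya}.

Section~\ref{sec:coins} defines the coins and Section~\ref{sec:info} gives the lower bound. Section~\ref{sec:alg} constructs the sampler and Section~\ref{sec:cost} analyses its cost. The proofs are in the appendices.

\subsection{Comparison Coins}
\label{sec:coins}

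Let $\Theta=[0,1]^d$. We write $|\cdot|$ for the maximum norm of a vector, and also for the volume of a cube. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

\begin{assumption}[Smoothness]
\label{ass:smooth}
For a known $n\ge1$, the log-posterior belongs to the class $\cL$ of $C^1$ functions $\ell:\Theta\to\mathbb R$ with
\[
\|\nabla\ell(\theta)\|_1\le n,\qquad \|\nabla\ell(\theta)-\nabla\ell(\vartheta)\|_1\le n|\theta-\vartheta|.
\]
\end{assumption}

\begin{definition}[Coins and exact samplers]
Fix $a\in[0,1]$ and put $\Lambda(r)=nr^a$. The \emph{comparison coin} of two points $\theta\ne\vartheta$ shows heads with probability
\[
\frac12+\frac{\ell(\vartheta)-\ell(\theta)}{4\Lambda(|\theta-\vartheta|)}\in\Big[\frac14,\frac34\Big].
\]
An \emph{exact sampler of $m$ draws} flips comparison coins, independently and at adaptively chosen pairs, and may use auxiliary randomness. For every $\ell\in\cL$, it must stop almost surely and return $m$ independent draws from $\pi\propto e^\ell$. Its \emph{cost at $\ell$} is the expected number of flips.
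\end{definition}

In applications $\ell=\sum_{i=1}^k l_i$, with the log-prior shared among the terms, and $n$ is a constant multiple of $k$. The two ends of the range of $a$ correspond to the two kinds of estimator in \cite{SG}.

\begin{example}[Ratio estimators, $a=1$]
Suppose that $l_i(\vartheta)-l_i(\theta)$ has an unbiased estimator $\hat l_i$ with $k|\hat l_i|\le n|\theta-\vartheta|$. Draw $i$ uniformly and return heads with probability $1/2+k\hat l_i/(4n|\theta-\vartheta|)$. This is a comparison coin. Such estimators drive the Poisson coins used for diffusions and Cox processes in \cite{SG}. They also exist for a marginal likelihood whose latent variables $z_i$ can be drawn exactly and whose complete-data score is bounded. Indeed, by Fisher's identity one may use $(\vartheta-\theta)\cdot\nabla\log\pi(y_i,z_i\mid\theta')$, with $\theta'$ uniform between $\theta$ and $\vartheta$ and $z_i\sim\pi(z_i\mid y_i,\theta')$.
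\end{example}

\begin{example}[Likelihood estimators, $a=0$]
Suppose that $l_i$ equals $\log p_i$ plus a bounded tractable term, that $p_i(\theta)$-coins are available, and that $p_i\ge p_{\min}$ for a known $p_{\min}>0$. Analytic maps from a closed subinterval of $(0,1)$ into $(0,1)$ have Bernoulli factories of bounded expected cost \cite{NP}. Applied to $p_i/2$, this gives a bounded unbiased estimator of $\log p_i$. A comparison coin follows at bounded expected cost.
\end{example}

\subsection{The Information Bound}
\label{sec:info}

If $\ell$ is changed to $\ell+\phi$, the law of the output must change accordingly. The flips must therefore carry at least as much information about $\phi$ as a posterior draw does. For a finite measure $N$ on pairs of distinct points, with total mass $\|N\|$, put
\[
\cD_N(\phi)=\int\frac{(\phi(\vartheta)-\phi(\theta))^2}{\Lambda(|\theta-\vartheta|)^2}\,N(\mathrm d\theta,\mathrm d\vartheta).
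\]

\begin{definition}[Information bound]
The measure $N$ is \emph{admissible} for $\ell$ if
\begin{equation}
\label{eq:MT}
\log\pi(e^\phi)-\pi(\phi)\le\cD_N(\phi)\qquad\text{for all }\phi\in\tfrac12\cL .
\end{equation}
We write $\cC(\ell)$ for the infimum of $\|N\|$ over admissible $N$.
\end{definition}

Inequality \eqref{eq:MT} bounds an exponential moment by a Dirichlet form, as the Moser--Trudinger inequality does.

\begin{proposition}[Lower bound]
\label{prop:lower}
At any $\ell\in\frac12\cL$, every exact sampler of $m$ draws has cost at least $3m\,\cC(\ell)$.
\end{proposition}

There are two obstacles to a converse. First, finitely many flips never certify an estimated rejection envelope, since every outcome is possible under every $\ell$. Second, $\cC(\ell)$ flips need not suffice to estimate $\ell$ with bounded error, even where the posterior has its mass. The sampler must be exact while its weights are very noisy.

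\section{Free Field Rejection Sampling}
\label{sec:alg}

We first convert the coins into an estimate of $\ell$ whose error is exactly Gaussian. Selecting a point according to the estimated weights then biases the error by a known shift. We remove that shift and accept if the restored estimate passes a test. The probability of passing is unknown, but it is the same for every selected point, so it cancels.

\subsection{Two Elementary Factories}

\begin{proposition}[Gaussian and exponential factories]
\label{prop:fact}
Suppose that we can flip a coin of probability $1/2+\beta/(4\Lambda)$, where $\Lambda>0$ is known and $|\beta|\le\Lambda$.
\begin{enumerate}
\item[(i)] For known $\kappa>0$, we can generate a $\mathrm N(\beta,1/\kappa)$ variable with at most $C(1+\kappa\Lambda^2)$ expected flips.
\item[(ii)] If $b\in(0,2\Lambda]$ is known and $|\beta|\le b/2$, we can generate an $e^{\beta-b}$-coin with at most $C\Lambda^2/b$ expected flips.
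\end{enumerate}
\end{proposition}

\subsection{The Sampler}

\begin{definition}[Design]
A \emph{design} $D$ consists of a finite partition $\cQ$ of $\Theta$ into dyadic cubes, a finite set $V\subset\Theta$ containing their corners, a connected graph on $V$ with conductances $\kappa_e>0$, and a probability vector $\nu$ on $V$. Cubes are closed and may overlap on their boundaries. A cube $Q$ has side $r_Q$ and corner set $V(Q)$, and we put $b_Q=nr_Q^2$. For an edge $e=uv$ we put $\Lambda_e=\Lambda(|u-v|)$. The \emph{size} of the design is
\[
\|D\|=\sum_e(1+\kappa_e\Lambda_e^2)+\sum_Q\Lambda(r_Q)^2/b_Q .
\]
\end{definition}

Let $\cE(f,h)=\sum_{uv}\kappa_{uv}(f_u-f_v)(h_u-h_v)$, summed over edges, and $\cE(f)=\cE(f,f)$. The Green matrix $G$ has columns $G_u$ determined by
\begin{equation}
\label{eq:green}
\nu(G_u)=0,\qquad \cE(G_u,f)=f_u-\nu(f)\quad\text{for all }f\in\mathbb R^V .
\end{equation}
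Thus $G_{uv}=\cE(G_u,G_v)$, and $G$ is positive semidefinite. Additive constants affect neither the coins nor $\pi$, so we normalise $\nu(\ell)=0$ and put $Z=\int e^\ell$.

For each edge, generate $\xi_{uv}\sim\mathrm N(\ell(v)-\ell(u),1/\kappa_{uv})$ by Proposition~\ref{prop:fact}(i). Let $Y$ minimise $\sum\kappa_{uv}(y_v-y_u-\xi_{uv})^2$ subject to $\nu(y)=0$. By the normal equations, $\cE(Y-\ell,f)$ is centred Gaussian with variance $\cE(f)$ for every $f$. Hence $Y\sim\mathrm N(\ell|_V,G)$. In other words, the error is the Gaussian free field of the network.

For $x\in Q$, let $\lambda_x$ be the probability vector on $V(Q)$ that gives multilinear interpolation at $x$. Its mean is $x$, so Taylor's formula gives
\begin{equation}
\label{eq:interp}
|\ell(x)-\lambda_x\cdot\ell|\le b_Q/2 .
\end{equation}
Draw $v\sim\lambda_x$. If $v\neq x$, flip the comparison coin of $(v,x)$ with probability $\Lambda(|x-v|)/\Lambda(r_Q)$. In all other cases flip a fair coin. The result is an input for Proposition~\ref{prop:fact}(ii) with $\beta=\ell(x)-\lambda_x\cdot\ell$, $\Lambda=\Lambda(r_Q)$ and $b=b_Q$.

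A \emph{state} $\omega$ consists of $Y$ and of an independent pair $(X_Q,H_Q)$ for each cube. Here $X_Q$ is uniform on $Q$, and $H_Q\in\{0,1\}$ is a coin of probability $\exp(\ell(X_Q)-\lambda_Q\cdot\ell-b_Q)$, where $\lambda_Q=\lambda_{X_Q}$. From a state we compute
\begin{align*}
W_Q(\omega)&=|Q|\,H_Q\exp\big(b_Q+\lambda_Q\cdot Y-\tfrac12\lambda_Q^\top G\lambda_Q\big),\\
S(\omega)&=\max_{u\in V}\sum_QW_Q(\omega)\,e^{\lambda_Q\cdot G_u}+\max_Q\max_{v\in V(Q)}|Q|\,e^{b_Q+Y_v+G_{vv}/2}.
\end{align*}

\begin{algorithm}
\caption{One trial of the free field sampler. Trials are repeated until one succeeds.}
\label{alg:ff}
\begin{enumerate}
\item Draw independent states $\omega^0$ and $\omega$, and set $\zeta=S(\omega^0)$.
\item If $\sum_QW_Q(\omega)>\zeta$, fail. Otherwise select the cube $Q$ with probability $W_Q(\omega)/\zeta$, and fail with the remaining probability.
\item Form $\omega^Q$ from $\omega$ by subtracting $G\lambda_Q$ from $Y$, and then replacing $(X_Q,H_Q)$ by an independent copy.
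\item If $S(\omega^Q)\le\zeta$, return the point $X_Q$ of the original state $\omega$. Otherwise fail.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Exactness]
\label{thm:exact}
For every design and every $\ell\in\cL$, a trial uses at most $C\|D\|$ expected flips and succeeds with probability at least $Z/(4\E S)>0$. Given success, its output has law $\pi$.
\end{theorem}

The design of each trial may therefore depend on everything seen before that trial, and the successive outputs are still independent with law $\pi$. A poor design only makes the sampler slow. To measure the quality of a design, define
\begin{gather*}
G(Q,Q')=\max_{u\in V(Q),\,v\in V(Q')}G_{uv},\qquad \bar\pi_Q=|Q|\,e^{b_Q}\max_Q\pi,\qquad \gamma=\max_u\nu(G_u^+),\\
\cI=\sum_{Q\ne Q'}\pi(Q)\pi(Q')e^{5G(Q,Q')}+\sum_Q\bar\pi_Q^2\,e^{5G(Q,Q)} .
\end{gather*}

\begin{proposition}[Success probability]
\label{prop:success}
For every design and every $\ell\in\cL$, a trial succeeds with probability at least $c\,e^{-4\gamma}\cI^{-1/2}$.
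\end{proposition}

The variances $G_{vv}$ may be large on cubes of small mass. What has to stay moderate is the covariance between two independent posterior draws.

\section{Complexity Analysis}
\label{sec:cost}

Write $\Delta=\max\ell-\ell$. The cost bounds need one more condition, which plays no part in exactness. The constants $\varepsilon\in(0,1)$ and $n_0$ in it depend only on $d$, and are fixed in Appendix~\ref{app:lemmas}.

\begin{assumption}[Slack]
\label{ass:slack}
We have $n\ge n_0$, and $\ell$ belongs to the class $\cL_0$ of functions in $\frac12\cL$ for which $\sqrt\Delta$ is $\varepsilon\sqrt n$-Lipschitz.
\end{assumption}

For example, let $\ell=k\mu$, where $\mu$ may depend on the data and has first and second derivatives bounded uniformly in $k$. Suppose that, for a fixed $\delta>0$, we have $\mu\le\max\mu-\delta$ within distance $\delta$ of the boundary. Then $\|\nabla\mu\|_1^2$ is at most a constant times $\max\mu-\mu$. This is immediate near the boundary, and follows elsewhere by taking one gradient step. So Assumption~\ref{ass:slack} holds with $n$ a large enough fixed multiple of $k$. Nothing is required of the number or the shape of the modes.

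\subsection{Optimal Designs}

\begin{theorem}[The information bound is attained]
\label{thm:main}
Let $n\ge n_0$ and $a\in[0,1]$.
\begin{enumerate}
\item[(i)] Each $\ell\in\cL_0$ has a design $D(\ell)$ of size at most $C\,\cC(\ell)$, whose trials succeed with probability at least $c$ at every $\ell'\in\cL$ with $\|\ell'-\ell\|_\infty\le2$. Consequently the infimum of the cost at $\ell$, over all exact samplers of one draw, lies between $3\,\cC(\ell)$ and $C\,\cC(\ell)$.
\item[(ii)] There is one exact sampler of $m$ draws, not depending on $\ell$, whose cost at every $\ell\in\cL_0$ is at most $C(m+n^{d+3})\,\cC(\ell)$. For $m\ge n^{d+3}$ it is therefore within a factor $C$ of every exact sampler, at every $\ell\in\cL_0$.
\end{enumerate}
\end{theorem}

The proof turns an admissible measure into a network. Inequality \eqref{eq:MT} then forces the Green function of that network to have exponential tails under $\pi$, which is what Proposition~\ref{prop:success} needs. The cubes have sides comparable to the local scale
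\[
\rho(\theta)=\sqrt{g(\theta)/n},\qquad\text{where}\quad g(\theta)=\log\big(n^{d/2}/\pi(\theta)\big).
\]
This scale often gives $\cC$ explicitly.

\begin{proposition}[Integral bounds]
\label{prop:integral}
Under Assumption~\ref{ass:slack}, for every $o\in\Theta$,
\[
c\,n\int_\Theta\frac{\rho^{2a}}{\rho^{d+2}}\,\mathrm d\theta\le\cC(\ell)\le C\,n\int_\Theta\frac{(\rho+|\theta-o|)^{2a}}{\rho^{d+2}}\,\mathrm d\theta .
\]
In particular, if $a=0$, then $\cC(\ell)$ is within constant factors of $n^{2+d/2}\int g^{-1-d/2}$.
\end{proposition}

\subsection{Learning a Design for a Single Draw}

Let $\Theta_t=\{\Delta\le t\}$. Let $\cP(\Theta_t,r)$ be the largest number of points of $\Theta_t$ at mutual distance at least $r$, and put
\[
\cK(\ell)=\sup_{t\ge1}\ \sup_{r\ge\sqrt{t/n}}\ \frac{n^2r^{2a}}{t}\big(\cP(\Theta_t,r)-1\big).
\]

\begin{theorem}[Adaptive sampler and packing formula]
\label{thm:adapt}
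Let $n\ge n_0$ and $a\in[0,1]$. There is one exact sampler of a single draw, not depending on $\ell$, whose cost at every $\ell\in\cL_0$ is at most $C\,\cK(\ell)(\log n)^{d+3}$. Moreover, on $\cL_0$,
\[
c\,(\log n)^{-1-d/2}\,\cK(\ell)\le\cC(\ell)\le C\,(\log n)^{d+3}\,\cK(\ell).
\]
\end{theorem}

\subsection{Synthesis}

Table~\ref{tab:rates} evaluates the optimal cost for four shapes. In the first row $\rho\asymp n^{-1/2}+|\theta-\theta_1|$, so the bounds of Proposition~\ref{prop:integral} agree for $o=\theta_1$. The other rows follow from Theorem~\ref{thm:adapt}. There $\Theta_t$ is comparable, respectively, to one or two balls of radius $\sqrt{t/n}$, the second appearing at $t\asymp\tau$; to a ball of radius $(t/n)^{1/p}$; and to a tube with $\cP(\Theta_t,r)\asymp r^{-j}$.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Posterior & Order of $\Delta(\theta)$ & Optimal cost\\
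\midrule
One nondegenerate mode & $n|\theta-\theta_1|^2$ & $n^{2-a}$ if $a<1$; $n\log n$ if $a=1$\\
Two modes, gap $\tau\ge0$ & $\min(n|\theta-\theta_1|^2,\tau+n|\theta-\theta_2|^2)$ & $n^{2-a}+n^2/(1+\tau)$\\
Flat mode, $p>2$ & $n|\theta-\theta_1|^p$ & $n^{2-2a/p}+n^{2-a+d/2-d/p}$\\
Ridge of dimension $j\ge1$ & $n\dist(\theta,M)^2$ & $n^2+n^{2-a+j/2}$\\
\bottomrule
\end{tabular}
\caption{Flips per perfect draw under Assumption~\ref{ass:slack}. The points $\theta_1\ne\theta_2$ and the compact smooth $j$-manifold $M$ are fixed. The first row holds up to constants, the others up to powers of $\log n$. Constants here may depend on $a$ and on the shape.}
\label{tab:rates}
\end{table}

\section{Discussion}

Under our assumptions, the information bound is the only obstruction to perfect sampling from comparison coins. It is attained with no Markov chain and no certified estimate of the posterior. Table~\ref{tab:rates} also shows that near-linear cost with ratio coins depends on the shape of the posterior, and not just on the estimator.

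The result has limits. The lower bound applies to algorithms that see the model only through its coins and know only Assumption~\ref{ass:smooth}. A known symmetry, or more known smoothness, may reduce the cost. The constants grow quickly with $d$, and we report no experiments. The sampler of Theorem~\ref{thm:adapt} is explicit, but the designs of Theorem~\ref{thm:main} come from a variational problem that we do not show how to solve efficiently. We also leave open whether one sampler can be optimal within a constant from its very first draw.

\appendix

\section{Proofs of Main Text Results}

We use Wald's identity throughout. If i.i.d.\ rounds are repeated until the first success, the expected total cost is the expected cost of a round divided by its success probability.

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $N$ be the expected counting measure, under $\ell$, of the pairs whose coins are flipped. Then $\|N\|$ is the cost, which we may assume finite. If $\phi\in\frac12\cL$, then $\ell+\phi\in\cL$. For $p,q\in[1/4,3/4]$, the relative entropy of a $p$-coin with respect to a $q$-coin is at most $(p-q)^2/(q(1-q))\le16(p-q)^2/3$. Stop the sampler after $j$ flips, returning a dummy symbol if it has not finished. By the chain rule and data processing, its output under $\ell$ has relative entropy at most $\cD_N(\phi)/3$ with respect to its output under $\ell+\phi$. As $j\to\infty$, both output laws converge in total variation. Lower semicontinuity gives
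\[
m\{\log\pi(e^\phi)-\pi(\phi)\}\le\cD_N(\phi)/3 .
\]
Hence $N/(3m)$ is admissible. \qed

\subsection{Proof of Proposition~\ref{prop:fact}}

(i) Propose $s$ with density proportional to $e^{-s^2/2+2|s|}$, and make $\mathrm{Poisson}(4|s|)$ flips. If $s>0$, accept when all are heads. If $s\le0$, accept when all are tails. Given $s$, the acceptance probability is $e^{-2|s|+s\beta/\Lambda}$, so an accepted value has law $\mathrm N(\beta/\Lambda,1)$. A proposal is accepted with probability at least $1/(2e^2)$ and uses a bounded expected number of flips. Average $\lceil\kappa\Lambda^2\rceil$ accepted values, multiply by $\Lambda$, and add independent Gaussian noise to raise the variance to $1/\kappa$.

(ii) We use Huber's theorem \cite{Huber}: if $K\ge1$ and $Kp\le1-\delta$, with $K$ and $\delta$ known, then a $Kp$-coin can be made from at most $9.5K/\delta$ expected flips of a $p$-coin. Put $\eta=b/(4\Lambda)\le1/2$. Multiply the input probability by $2/(1+2\eta)$. The result is at most $1-\eta/2$, and its complement is $(b-\beta)/(2\Lambda(1+2\eta))$. Multiply the complement by $(1+2\eta)/(4\eta)$ to obtain $q=(b-\beta)/(2b)\le3/4$. Thus a $q$-coin costs at most $C/\eta^2$ expected flips. Flip it $\mathrm{Poisson}(2b)$ times. All flips are tails with probability $e^{-2bq}=e^{\beta-b}$, and the expected cost is at most $Cb/\eta^2\le C\Lambda^2/b$. \qed

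\subsection{Proof of Theorem~\ref{thm:exact}}

The cost bound follows from Proposition~\ref{prop:fact}. Define $\omega^Q$ for every $Q$, whether or not $Q$ is selected. We claim that
\begin{equation}
\label{eq:dom}
\sum_{Q'}W_{Q'}(\omega)\le S(\omega^Q).
\end{equation}
Let $\lambda$ be the vector $\lambda_Q$ of the state $\omega$, and let $Y'=Y-G\lambda$. For $Q'\ne Q$, Jensen's inequality gives
\[
W_{Q'}(\omega)=W_{Q'}(\omega^Q)\,e^{\lambda_{Q'}^\top G\lambda}\le\sum_u\lambda(u)\,W_{Q'}(\omega^Q)\,e^{\lambda_{Q'}\cdot G_u}.
\]
The sum over $Q'\ne Q$ is therefore at most the first term of $S(\omega^Q)$. Also $W_Q(\omega)\le|Q|\exp(b_Q+\lambda\cdot Y'+\frac12\lambda^\top G\lambda)$. The exponent is convex in $\lambda$, so this is at most the second term. This proves \eqref{eq:dom}.

By \eqref{eq:dom}, the initial check in step~2 discards nothing that could pass step~4. Given $\zeta$, the probability of returning a point of a Borel set $B$ is thus
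\[
\frac1\zeta\sum_Q\E\big[W_Q(\omega)\,1\{X_Q\in B\}\,1\{S(\omega^Q)\le\zeta\}\big].
\]
In the term for $Q$, condition on $X_Q=x$. The coin $H_Q$ has mean $e^{\ell(x)-\lambda_x\cdot\ell-b_Q}$ and is independent of the other variables. For bounded measurable $h$, Gaussian tilting gives
\[
\E\big[e^{\lambda_x\cdot Y-\lambda_x^\top G\lambda_x/2}\,h(Y-G\lambda_x)\big]=e^{\lambda_x\cdot\ell}\,\E h(Y).
\]
The pairs in $\omega^Q$ have their original joint law and are independent of $(Y,X_Q,H_Q)$. So the term equals $F(\zeta)\int_{Q\cap B}e^\ell$, where $F$ is the distribution function of $S$. Summing gives $\pi(B)ZF(\zeta)/\zeta$, which proves exactness.

For independent copies $S$ and $S'$, the success probability is
\[
Z\,\E\frac{1\{S'\le S\}}{S}\ge\frac Z2\,\E\frac1{\max(S,S')}\ge\frac Z{4\E S},
\]
by symmetry and Jensen's inequality. Finally, $\E S<\infty$ because $Y$ is Gaussian. \qed

\subsection{Proof of Proposition~\ref{prop:success}}

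Let $\mu=\sum_QW_Q\lambda_Q$, a random measure on $V$. By Jensen's inequality and Lemma~\ref{lem:energy}, the first term of $S$ is at most
\[
\max_u\mu(e^{G_u})\le2e^{4\gamma}\Big(\sum_{Q,Q'}W_QW_{Q'}\,e^{4G(Q,Q')}\Big)^{1/2}.
\]
Gaussian integration gives $\E W_QW_{Q'}\le Z^2\pi(Q)\pi(Q')e^{G(Q,Q')}$ for $Q\ne Q'$, and $\E W_Q^2\le Z^2\bar\pi_Q^2e^{G(Q,Q)}$. So the first term has mean at most $2e^{4\gamma}Z\cI^{1/2}$. The square of the second term has mean at most
\[
\sum_Q\sum_{v\in V(Q)}|Q|^2e^{2b_Q+2\ell(v)+3G_{vv}}\le2^dZ^2\cI .
\]
Hence $\E S\le Ce^{4\gamma}Z\cI^{1/2}$, and Theorem~\ref{thm:exact} applies. \qed

\subsection{Proof of Proposition~\ref{prop:integral}}

Take the partition of Lemma~\ref{lem:partition}. On each cube, $\rho$ is comparable to $r_Q$ and $g_Q$ to $nr_Q^2$. The lower bound is then Lemma~\ref{lem:partition}(d).

For the upper bound, let $V$ consist of $o$ and the corners, and let $\nu=\delta_o$, so that $\gamma=0$. Join each corner $v\ne o$ to $o$ with conductance $\sum_{Q:\,v\in V(Q)}20/g_Q$. Then $G$ is diagonal and $G(Q,Q')\le\min(g_Q,g_{Q'})/20$. Pairs of cubes with no common corner contribute at most $1$ to $\cI$. Each $Q$ shares a corner with at most $C$ other cubes. By Lemma~\ref{lem:partition}(c), each such pair contributes at most $\pi(Q)$, and the diagonal term of $Q$ is at most $C\pi(Q)$. So $\cI\le C$. The size of the design is at most $C\sum_Q\Lambda(r_Q+\dist(o,Q))^2/g_Q$, since each term of this sum is at least $1$. This sum is comparable to $n$ times the stated integral. Propositions~\ref{prop:success} and~\ref{prop:lower} finish the proof. \qed

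Since $n^{-1/2}\le\rho\le1$ by \eqref{eq:rho}, it follows that $0<\cC(\ell)\le Cn^{2+d/2}$ on $\cL_0$.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\ell\in\cL_0$ and an admissible $N$ with $\|N\|\le2\cC(\ell)$. Take the partition of Lemma~\ref{lem:partition}, let $V$ be its set of corners, and put
\[
\nu=\sum_Q\pi(Q)\,\mathrm{Unif}(V(Q)).
\]

\emph{Step 1: smooth extension.} Let $V^*(Q)$ be the set of corners of the cubes within distance $3r_Q$ of $Q$. By Lemma~\ref{lem:partition}(b), it has at most $C$ points and diameter at most $Cr_Q$. For $f\in\mathbb R^V$, let $\osc_Qf$ be the oscillation of $f$ on $V^*(Q)$.

Let $z_Q$ be the centre of $Q$ and $v_Q$ one of its corners. With the cutoff $\psi$ of Appendix~\ref{app:lemmas}, put $\psi_Q=\psi((\cdot-z_Q)/r_Q)$ and
\[
Tf=\frac{\sum_Qf(v_Q)\psi_Q}{\sum_Q\psi_Q}.
\]
The denominator is at least $1$ on $\Theta$. If the support of $\psi_{Q'}$ meets the $r_Q$-neighbourhood of $Q$, then $\dist(Q,Q')\le r_Q+r_{Q'}/2$. Lemma~\ref{lem:partition}(b) then gives $r_{Q'}/r_Q\in[1/4,4]$, and so $v_{Q'}\in V^*(Q)$. On that neighbourhood in $\Theta$, therefore, $Tf$ lies between the extreme values of $f$ on $V^*(Q)$, and its partial derivatives of order $j$ satisfy
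\begin{equation}
\label{eq:deriv}
|\partial^jTf|\le Cr_Q^{-j}\osc_Qf\qquad(j=1,2).
\end{equation}

\emph{Step 2: the network.} We construct conductances $\kappa^0$, with form $\cE^0$, such that
\begin{equation}
\label{eq:net}
\cD_N(Tf)+\sum_Q\frac{(\osc_Qf)^2}{g_Q}\le\cE^0(f)\quad\text{for all }f,\qquad \sum_e\kappa^0_e\Lambda_e^2\le C\,\cC(\ell).
\end{equation}
For each $Q$, put conductance $1/g_Q$ on every pair in $V^*(Q)$. This dominates the sum over $Q$ in \eqref{eq:net}. By Lemma~\ref{lem:partition}(d), it contributes at most $C\,\cC(\ell)$ to $\sum\kappa_e^0\Lambda_e^2$.

Next, assign each point of $\Theta$ to one cube containing it. For distinct $\theta\in Q$ and $\vartheta\in Q'$, let $s=\max(|\theta-\vartheta|,r_Q,r_{Q'})$ and $U=V^*(Q)\cup V^*(Q')$. Then
\[
\frac{(Tf(\theta)-Tf(\vartheta))^2}{\Lambda(|\theta-\vartheta|)^2}\le\frac{C}{\Lambda(s)^2}\sum_{\{u,v\}\subset U}(f_u-f_v)^2 .
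\]
If $s=|\theta-\vartheta|$, this follows from the range of $Tf$. Otherwise it follows from \eqref{eq:deriv} for the larger cube, because $|\theta-\vartheta|/s\le(|\theta-\vartheta|/s)^a$. Add conductance $C\,N(\mathrm d\theta,\mathrm d\vartheta)/\Lambda(s)^2$ to every pair in $U$, and integrate over $(\theta,\vartheta)$. The set $U$ has at most $C$ points and diameter at most $Cs$, so this adds at most $C\|N\|$ to $\sum\kappa_e^0\Lambda_e^2$. This proves \eqref{eq:net}, which also shows that the graph is connected.

We now reduce the number of edges. By \cite{BSS}, every weighted graph on $V$ with form $\cE^0$ has a reweighted subgraph with at most $4\#V$ edges whose form lies between $\cE^0$ and $9\cE^0$. By \cite{Schoenberg}, there is a map $\Phi$ from $V$ to a Euclidean space with $\|\Phi(u)-\Phi(v)\|_2=\|u-v\|_2^a$ for $u\ne v$; for $a=0$ it is a regular simplex. For any network, $\sum\kappa_e\Lambda_e^2$ is thus within a factor $d$ of $n^2\sum_i\cE(\Phi_i)$. Passing to the subgraph therefore preserves \eqref{eq:net}, with a larger constant. We keep the notation $\kappa^0$ and $\cE^0$. By Lemma~\ref{lem:partition}(d), there are now at most $C\,\cC(\ell)$ edges.

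\emph{Step 3: a capacity inequality.} There is $\eta=\eta(d)>0$ such that, for all $t>0$ and $f:V\to[0,t]$,
\begin{equation}
\label{eq:cap}
\cE^0(f)\le\eta t\ \text{ and }\ \nu(f=0)\ge\tfrac12\quad\Longrightarrow\quad\nu(f=t)\le2e^{-t/10}.
\end{equation}
This is trivial for $t<1$, so let $t\ge1$ and $\eta\le2^{-10}$. The function $Tf$ need not be an allowed test function in \eqref{eq:MT}, so we first flatten $f$.

Call $Q$ \emph{steep} if $\osc_Qf>\sqrt\eta\,g_Q$. By \eqref{eq:net},
\[
\sum_{Q\text{ steep}}\osc_Qf\le\eta^{-1/2}\cE^0(f)\le t/4 .
\]
Let $J$ be the union, over steep cubes, of the intervals $[\min_{V^*(Q)}f,\max_{V^*(Q)}f]$. Let $\Psi(s)$ be the Lebesgue measure of $[0,s]\setminus J$. Then $\Psi$ is nondecreasing and $1$-Lipschitz, and $t':=\Psi(t)\ge3t/4$. On steep cubes $\osc_Q(\Psi\circ f)=0$, so on every cube
\[
\osc_Q(\Psi\circ f)\le\sqrt\eta\,g_Q\le25\sqrt\eta\,nr_Q^2 .
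\]
By \eqref{eq:deriv}, the function $\phi=T(\Psi\circ f)$ belongs to $\frac12\cL$ if $\eta$ is small enough. Moreover $0\le\phi\le t'$ and $\cD_N(\phi)\le\cE^0(\Psi\circ f)\le\eta t$.

Call $Q$ \emph{rough} if $\osc_Qf>t/16$. By \eqref{eq:net}, the sum of $1/g_Q$ over rough cubes is at most $256\eta/t\le1/(4t)$. So each rough cube has $g_Q\ge4t$, and by Lemma~\ref{lem:partition}(c) their total posterior mass is at most $e^{-2t}/4$.

The cubes that are not rough and have a corner with $f=0$ therefore have mass at least $1/4$. On them $\phi\le t/16$, so
\[
\pi(\phi)\le t'-\tfrac14(t'-t/16)\le t'-11t/64 .
\]
Let $p$ be the mass of the cubes that are not rough and have a corner with $f=t$. On them $\phi\ge t'-t/16$. Hence \eqref{eq:MT} gives $\log p+7t/64\le\eta t$, and $p\le e^{-t/10}$. Since $\nu(f=t)\le p+e^{-2t}/4$, this proves \eqref{eq:cap}.

\emph{Step 4: tails of the Green function.} Define $D(\ell)$ by $\kappa=(200/\eta)\kappa^0$. By Step~2 and Lemma~\ref{lem:partition}(a,d), its size is at most $C\,\cC(\ell)$.

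Fix $u\in V$, a $\nu$-median $q_u$ of $G_u$, and $s>0$. For either sign, let $f=200\min\{(\pm(G_u-q_u))^+,s\}$ and $t=200s$. By \eqref{eq:trunc} below, $\cE(f)\le200^2s$, that is, $\cE^0(f)\le\eta t$. So \eqref{eq:cap} gives
\begin{equation}
\label{eq:tails}
\nu\big(\pm(G_u-q_u)\ge s\big)\le2e^{-20s}.
\end{equation}
Since $\nu(G_u)=0$, we obtain $|q_u|\le\nu(|G_u-q_u|)\le1/5$. Therefore $\gamma\le2/5$ and $\nu(e^{5G_u})\le C$. It follows that
\[
\sum_{Q,Q'}\pi(Q)\pi(Q')e^{5G(Q,Q')}\le4^d\sum_{u,v}\nu_u\nu_ve^{5G_{uv}}\le C .
\]
For $u\in V(Q)$, Lemma~\ref{lem:partition}(c) and \eqref{eq:tails} give $ce^{-1.1g_Q}\le\nu_u\le Ce^{-20G_{uu}}$. So $5G(Q,Q)\le C+0.275g_Q$, and Lemma~\ref{lem:partition}(c) gives $\bar\pi_Q^2e^{5G(Q,Q)}\le C\pi(Q)$. Thus $\cI\le C$.

Replacing $\ell$ by $\ell'$ with $\|\ell'-\ell\|_\infty\le2$, while keeping the design, multiplies $\cI$ by at most $e^8$. Part~(i) now follows from Propositions~\ref{prop:success} and~\ref{prop:lower}.

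\emph{Step 5: part (ii).} Put $M=n^{d+3}$ and normalise $\ell(0)=0$. The sampler runs independent epochs. An epoch first estimates $\ell$ on the grid of mesh $1/\lceil n\rceil$, comparing each grid point with $0$ by $\lceil Cn^2\log n\rceil$ flips. It extends the estimate to $\hat\ell$ on $\Theta$ by using the nearest grid point. This takes at most $CM$ flips. By Hoeffding's inequality, $\|\hat\ell-\ell\|_\infty\le1$ with probability at least $1/2$.

For each of the finitely many possible $\hat\ell$, fix in advance some $\ell'\in\cL_0$ with $\|\ell'-\hat\ell\|_\infty\le1$, or $\ell'=0$ if there is none. The epoch then runs $\lceil M/\|D(\ell')\|\rceil$ trials with design $D(\ell')$. Since $1\le\|D(\ell')\|\le CM$, an epoch has expected cost at most $CM$ and yields at most $M+1$ draws. The sampler returns the first $m$ draws. By Theorem~\ref{thm:exact}, it is exact and stops almost surely on all of $\cL$.

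Now let $\ell\in\cL_0$ and $\|\hat\ell-\ell\|_\infty\le1$, so that $\|\ell'-\ell\|_\infty\le2$. By part~(i), the design $D(\ell)$ gives an exact sampler of cost at most $C\,\cC(\ell)$ at $\ell'$. Proposition~\ref{prop:lower} then gives $\cC(\ell')\le C\,\cC(\ell)$. By part~(i) again, $D(\ell')$ has size at most $C\,\cC(\ell)$ and succeeds at $\ell$ with probability at least $c$. So an epoch yields at least $cM/\cC(\ell)$ draws in expectation. By Wald's identity, the expected number of epochs is at most $C(m+M+1)\cC(\ell)/M$. Multiplying by $CM$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

Write $L=\log n$, and let $\ell\in\cL_0$.

\emph{Lower bound on $\cC$.} Fix $t\ge1$ and $\sqrt{t/n}\le r\le1$; larger $r$ contribute zero to $\cK$. Take $P=\cP(\Theta_t,r)$ points of $\Theta_t$ at mutual distance at least $r$. By \eqref{eq:rho}, on $\Theta_t$ we have $g\le CtL$ and $\rho\le R:=C\sqrt{tL/n}$. Let $A$ be the constant of Lemma~\ref{lem:bump}.

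Suppose that $r\ge2AR$. The open balls of radius $r/2$ around the points are disjoint, so at most one has mass above $1/2$, and a pair has endpoints in at most two of them. Lemma~\ref{lem:bump} gives $\cC(\ell)\ge c(P-1)\Lambda(r)^2/(tL)$.

Suppose that $r<2AR$. A cube of Lemma~\ref{lem:partition} that meets $\Theta_t$ has $r_Q\le R$, so it contains at most $CL^{d/2}$ of the points. It also satisfies
\[
\Lambda(r_Q)^2/g_Q\ge nr_Q^{2a-2}/25\ge nR^{2a-2}/25\ge c\,\Lambda(r)^2/(tL).
\]
Lemma~\ref{lem:partition}(d) gives $\cC(\ell)\ge cP\Lambda(r)^2/(tL^{1+d/2})$. The two cases prove the first inequality.

\emph{The pilot.} Put $t_k=n4^{-k}$. Let $k_1$ be the first $k$ with $t_k<dL$, and $k_2$ the first $k$ with $t_k\le1/L$. At level $0$ the only active cube is $\Theta$. At level $k<k_1$, let $U_k$ be the set of corners of the active cubes, and build the tree of Lemma~\ref{lem:tree} on it. Estimate the increment of $\ell$ along each edge by $\lceil CL^3\Lambda_e^2/t_k^2\rceil$ flips, and sum from the root to obtain $\hat\ell_k$ on $U_k$. \emph{Retire} each active cube whose corners all satisfy $\hat\ell_k<\max\hat\ell_k-7t_k$. The dyadic children of the other active cubes are active at level $k+1$. Finally, cut the cubes active at level $k_1$ into \emph{fine} cubes of side $2^{-k_2}$, and build the tree on their set of corners $U_{k_2}$.

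\emph{The design.} The partition consists of the retired and the fine cubes, and $V$ is the union of the sets $U_k$. Choose $o\in U_{k_2}$ and put $\nu=\delta_o$. For $k<k_1$, if $o\notin U_k$, attach it to the tree by an edge to a corner of an active level-$k$ cube containing it. Give all edges of level $k<k_1$ conductance $CL/t_k$, and those of the last tree conductance $CL$. Conductances on the same pair are added.

Here $\gamma=0$. By \eqref{eq:green} and Cauchy--Schwarz, $G_{vv}$ is at most the sum of $1/\kappa_e$ along any path from $o$ to $v$. The trees have depth $O(L)$. With the constant large enough, we thus have $G_{vv}\le t_k/5$ on $U_k$ for $k<k_1$, and $G_{vv}\le1$ on $U_{k_2}$.

A round consists of a new pilot and one trial, and rounds are repeated until success. By Theorem~\ref{thm:exact}, this is an exact sampler on all of $\cL$.

\emph{The good event.} Whatever the pilot does, there are at most $C(nL)^{d/2}$ edges and cubes. So its flips and the size of its design total at most $Cn^{d+3}$. By Hoeffding's inequality, outside an event of probability $n^{-d-3}$, every edge estimate at level $k$ has error at most $t_k/(k+1)$. The exceptional event adds at most $C$ to the expected cost of a round, and we now exclude it. Then $\hat\ell_k$ is within $t_k$ of $\ell$ on $U_k$, up to an additive constant.

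A cube retired at level $k$ has $\Delta\ge5t_k$ at its corners, and hence $\Delta\ge4t_k$ throughout, by \eqref{eq:interp}. So a maximiser of $\ell$ always lies in an active cube, and $\min_{U_k}\Delta\le t_k/2$. An active cube that is not retired therefore has a corner with $\Delta\le10t_k$. By Assumption~\ref{ass:slack}, $\Delta\le(\sqrt{10}+1)^2t_k\le72t_{k+1}$ on that cube. Thus $U_k\subset\Theta_{72t_k}$ for $k<k_1$, and the fine cubes lie in $\Theta_{72dL}$.

\emph{Success probability.} Since $G$ is positive semidefinite, $2G(Q,Q')\le G(Q,Q)+G(Q',Q')$. Hence $\cI^{1/2}\le\sum_Q\bar\pi_Qe^{5G(Q,Q)/2}$. By \eqref{eq:rho}, $\pi\le n^{d/2}e^{-\Delta}$. So a cube retired at level $k$ contributes at most $|Q|n^{d/2}e^{t_k-4t_k+t_k/2}\le|Q|$, because $t_k\ge dL$. On a fine cube, $\Delta$ varies by at most $2\sqrt{72dL\,t_{k_2}}\le C$, so the cube contributes at most $C\pi(Q)$. Hence $\cI\le C$, and a round succeeds with probability at least $c$.

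\emph{Cost.} For $k<k_1$, Lemma~\ref{lem:tree} gives $\sum_e\Lambda_e^2/t_k\le CL\,\cK(\ell)$, and each term of this sum is at least $1$. The edge to $o$ is no longer than any tree edge, and there are at most twice as many cubes as tree edges. Since $t_k\ge L$, level $k$ adds at most $CL^3\cK(\ell)$ to the pilot's flips and the size of the design. There are at most $CL$ levels.

For the last tree, Lemma~\ref{lem:tree} with $t=72dL$ gives $\sum_e\Lambda_e^2\le CL^{d+2}\cK(\ell)$. Its edges have $\Lambda_e\ge1$, and fine cubes have $b_Q\ge1/(4L)$. Together they add at most $CL^{d+3}\cK(\ell)$ to the size. This proves the cost bound. The upper bound on $\cC(\ell)$ then follows from Proposition~\ref{prop:lower}. \qed

\section{Further Lemmas}
\label{app:lemmas}

The first lemma holds for any design. If $\Psi$ is monotone and $1$-Lipschitz, with range in an interval of length $s$, then comparing edge by edge and using \eqref{eq:green} gives
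\begin{equation}
\label{eq:trunc}
\cE(\Psi\circ G_u)\le|\cE(G_u,\Psi\circ G_u)|=|\Psi(G_{uu})-\nu(\Psi\circ G_u)|\le s .
\end{equation}

\begin{lemma}[Energy controls every shift]
\label{lem:energy}
For every finite measure $\mu$ on $V$,
\[
\max_u\mu(e^{G_u})\le2e^{4\gamma}I^{1/2},\qquad\text{where}\quad I=\sum_{v,w}\mu_v\mu_we^{4G_{vw}} .
\]
\end{lemma}

\begin{proof}
Fix $u$ and $s>0$. Put $B_s=\{G_u\ge s\}$ and $f=\min(G_u^+,s)$. If $\mu(B_s)>0$, let $\sigma$ be $\mu$ restricted to $B_s$ and normalised. By \eqref{eq:green} and \eqref{eq:trunc},
\[
\sigma^\top G\sigma=\cE(G\sigma)\ge2\cE(G\sigma,f)-\cE(f)\ge2(s-\gamma)-s .
\]
Jensen's inequality gives $I\ge\mu(B_s)^2e^{4s-8\gamma}$. It also gives $I\ge\mu(V)^2$, as $G$ is positive semidefinite. Hence
\[
\mu(e^{G_u})\le\mu(V)+\int_0^\infty e^s\mu(B_s)\,\mathrm ds\le(1+e^{4\gamma})I^{1/2}.\qedhere
\]
\end{proof}

The remaining lemmas hold under Assumption~\ref{ass:slack}, whose constants we now fix. Take a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. Choose $A=A(d)\ge2$ such that $6ns^2\psi((\cdot-x)/R)\in\frac12\cL$ whenever $0<As\le R\le1$. Then take $\varepsilon$ small enough in terms of $A$ and $d$, as required below, and finally take $n_0$ large enough.

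The difference $g-\Delta$ is the constant $\log(n^{d/2}\int e^{-\Delta})$. We have $\Delta\le1$ within distance $1/(\varepsilon\sqrt n)$ of a maximiser, and $\Delta\le\varepsilon^2n$ everywhere. Therefore
\begin{equation}
\label{eq:rho}
1\le d\log(1/\varepsilon)-1\le g-\Delta\le\tfrac d2\log n,\qquad n^{-1/2}\le\rho\le2\varepsilon .
\end{equation}
Moreover $\rho$ is $\varepsilon$-Lipschitz, because $s\mapsto\sqrt{s^2+b}$ is $1$-Lipschitz for $b\ge0$. Let $B(x,R)$ denote an open ball in $\Theta$.

\begin{lemma}[Local information]
\label{lem:bump}
Let $N$ be admissible, $A\rho(x)\le R\le1$ and $\pi(B(x,R))\le1/2$. Then the pairs with an endpoint in $B(x,R)$ have $N$-measure at least $c\,\Lambda(R)^2/g(x)$.
\end{lemma}

\begin{proof}
Let $\phi=6g(x)\psi((\cdot-x)/R)\in\frac12\cL$. The ball $B(x,\rho(x))$ has volume at least $n^{-d/2}$, and $g\le2g(x)$ on it. So it has posterior mass at least $e^{-2g(x)}$. It follows that
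\[
\log\pi(e^\phi)-\pi(\phi)\ge(6-2-3)g(x)=g(x).
\]
On the other hand, $|\phi(\theta)-\phi(\vartheta)|\le Cg(x)\min(1,|\theta-\vartheta|/R)\le Cg(x)(|\theta-\vartheta|/R)^a$. So the integrand of $\cD_N(\phi)$ is at most $Cg(x)^2/\Lambda(R)^2$, and it vanishes unless an endpoint lies in $B(x,R)$. Now apply \eqref{eq:MT}.
\end{proof}

\begin{lemma}[Adapted partition]
\label{lem:partition}
There is a finite dyadic partition $\cQ$ with the following properties, where $g_Q=\min_Qg$.
\begin{enumerate}
\item[(a)] $4b_Q\le g_Q\le25b_Q$, and $g\le1.1g_Q$ on $Q$.
\item[(b)] If $\dist(Q,Q')\le10A\max(r_Q,r_{Q'})$, then $r_{Q'}/r_Q\in[1/4,4]$. For each $Q$ there are at most $C$ such cubes $Q'$.
\item[(c)] $ce^{-1.1g_Q}\le\pi(Q)\le e^{-g_Q/2}/g_Q$, and $\bar\pi_Q^2\le Ce^{-0.3g_Q}\pi(Q)$.
\item[(d)] $\sum_Q\Lambda(r_Q)^2/g_Q\le C\,\cC(\ell)$, and each term is at least $1$.
\end{enumerate}
\end{lemma}

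\begin{proof}
Put $\rho_Q=\min_Q\rho$, and take the maximal dyadic cubes with $r_Q\le\rho_Q/2$. By \eqref{eq:rho}, they form a finite partition and each has a parent. The parent violates the condition, so $4r_Q>\rho_Q-2\varepsilon r_Q$. Thus $2r_Q\le\rho_Q\le5r_Q$. Together with the Lipschitz property of $\rho$, this gives (a).

In (b), $|\rho_Q-\rho_{Q'}|\le\varepsilon(10A+2)\max(\rho_Q,\rho_{Q'})/2$. For small $\varepsilon$, the two values differ by a factor of at most $2$. The sides then differ by a factor of at most $5$, hence at most $4$, since they are dyadic. The count follows by comparing volumes.

For (c), put $y=|Q|n^{d/2}=b_Q^{d/2}\in[5^{-d},g_Q^{d/2}]$. Then $ye^{-1.1g_Q}\le\pi(Q)\le ye^{-g_Q}$. By \eqref{eq:rho}, $g_Q$ is as large as we wish when $\varepsilon$ is small, which gives the first claim. Also
\[
\bar\pi_Q^2=y^2e^{2b_Q-2g_Q}\le g_Q^{d/2}e^{-0.4g_Q}\pi(Q),
\]
which gives the second.

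For (d), let $x_Q$ minimise $\rho$ on $Q$. For small $\varepsilon$, we have $A\rho_Q\le1$, and $g\ge g_Q/2$ on $B(x_Q,A\rho_Q)$. That ball therefore has mass at most $(2A)^dg_Q^{d/2}e^{-g_Q/2}\le1/2$. By (b), no point lies in more than $C$ of these balls. Sum Lemma~\ref{lem:bump} over them and take the infimum over $N$. Finally, $\Lambda(r_Q)^2/g_Q\ge n/25\ge1$.
\end{proof}

\begin{lemma}[Trees on level sets]
\label{lem:tree}
Let $h=2^{-k}\ge1/n$ with $k\ge0$, and let $U\subset\Theta\cap h\mathbb Z^d$ be nonempty. There is a rooted tree on $U$ of depth at most $k+1$, depending only on $U$, with the following property. If $U\subset\Theta_t$, where $t\ge1$ and $R:=\sqrt{t/n}\ge h$, then
\[
\sum_e\Lambda_e^2\le C\,t\,\cK(\ell)\,(R/h)^d\log n .
\]
\end{lemma}

\begin{proof}
Choose nested sets $U^{-1}\subset U^0\subset\dots\subset U^k=U$, where $U^j$ is a maximal subset of $U$ with mutual distances at least $2^{-j}$. Then $U^{-1}$ is a single point. Join each point of $U^j\setminus U^{j-1}$ to a point of $U^{j-1}$ within distance $2^{1-j}$. Level $j$ has at most $\cP(\Theta_t,2^{-j})-1$ edges. If $2^{-j}\ge R$, it contributes at most $4t\,\cK(\ell)$ to the sum. Otherwise it contributes at most $4\Lambda(R)^2(3R/h)^d\,\cP(\Theta_t,R)$. As there are at most $C\log n$ levels, it remains to show that $\Lambda(R)^2\cP(\Theta_t,R)\le Ct\,\cK(\ell)$.

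If $R\le1/2$, then $\Theta_t$ contains a maximiser and a point at distance $R$ from it. So $\cP(\Theta_t,R)\le2(\cP(\Theta_t,R)-1)$, and the claim follows. With $t=1$, the same argument shows that $\cK(\ell)\ge n^{2-a}\ge n$. If $R>1/2$, then $\cP(\Theta_t,R)\le2^d$ and $\Lambda(R)^2\le4nt\le4t\,\cK(\ell)$.
\end{proof}

\end{document}
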